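\documentclass[a4paper]{article}

\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,comma,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark*}{Remark}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\Reg}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rquer}{\overline{\R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\betaAL}{\hat\beta_{\textnormal{\tiny AL}}}
\newcommand{\betaLS}{\hat\beta_{\textnormal{\tiny LS}}}
\newcommand{\betaLSj}{\hat\beta_{\textnormal{\tiny LS},j}}

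\setlist[enumerate]{label=(\alph*),ref=(\alph*)}

\begin{document}

\title{A Sharp Volume Bound for Confidence Regions Based on the
Adaptive Lasso with Correlated Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the volume of uniformly valid confidence regions based on the
adaptive Lasso with least-squares weights in a linear model of full
column rank. By a result of \cite{AS18}, these regions are governed by
the generally non-convex set $\M = \{m \in \R^p : m_j(Cm)_j \leq
\lambda_j \text{ for all } j\}$, where $C$ is the Gram matrix. We
prove that $\M$ has volume at most $(4\sum_j\lambda_j/p)^{p/2}(\det
C)^{-1/2}$. For non-zero tuning, equality holds exactly for orthogonal
regressors and equal $\lambda_j$. A version with the same leading
constant holds in finite samples for every $p \leq n$. We then compare
regions that depend on the data only through the estimator, for fixed
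$p$ and a common diverging threshold. Whenever the positive definite
limit of the Gram matrix is not diagonal, the adaptive Lasso admits a
region of asymptotically smaller maximal volume than any valid region
based on the Lasso, thresholded least squares, forward selection or
testing in a fixed order. For Gaussian errors, a non-strict comparison
of volumes per coordinate extends to growing $p$ if the tuning
parameter grows faster than $\log p$. Finally, when the average tuning
parameter diverges, no monotone separable penalty with the same
thresholds improves on the radius of the adaptive Lasso region in the
prediction norm by more than a factor $\sqrt2 + o(1)$.
\end{abstract}

\section{Introduction} \label{sec:intro}

The Lasso of \cite{Tibshirani96} selects variables and estimates their
coefficients by solving a single convex program. Its ability to find
the correct model depends on the correlations among the regressors.
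The adaptive Lasso of \cite{Zou06} was designed to remove this
dependence by weighting the penalty with a preliminary estimator, and
it is usually recommended because of its oracle property.

That property is a pointwise statement and does not lead to valid
inference. \cite{Poetscher09} shows that, in fixed dimension, every
uniformly valid confidence set containing a sparse estimator must be
large. For orthogonal regressors, \cite{PS10} determine the shortest
intervals based on the Lasso, the adaptive Lasso and hard
thresholding. The Lasso gives the shortest of the three, and under
consistent tuning their lengths agree to first order. From the uniform
point of view, then, the orthogonal case offers no reason to use
adaptive weights.

For general regressors, regions based on the Lasso are constructed in
\cite{ES18}, and the adaptive Lasso is treated in \cite{AS18}. The
latter article identifies a compact set $\M$ which, after scaling,
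separates regions with limiting minimal coverage one from those with
limiting minimal coverage zero. This settles the shape of the regions
and their order of magnitude in fixed dimension. However, $\M$ is cut
out by $p$ quadratic inequalities that are in general indefinite, and
its volume is not determined there. It has thus remained unclear
whether correlation increases the price of the adaptive Lasso relative
to least squares, and whether the weights bring any benefit for
inference in the situation they were designed for.

\smallskip

We answer both questions for the criterion of volume. Our main result
is the inequality
$$
\mu_p\big(\{m \in \R^p : m_j(Cm)_j \leq 1 \text{ for all } j\}\big)
\;\leq\; \frac{2^p}{\sqrt{\det C}}
$$
for every positive definite matrix $C$, with equality only if $C$ is
diagonal. Here $\mu_p$ is Lebesgue measure. Since the volume of the
least-squares ellipsoid is proportional to $(\det C)^{-1/2}$, this
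makes orthogonal regressors the \emph{least} favorable case for the
uniformly tuned adaptive Lasso. For the Lasso and several other
standard procedures, the same number is a \emph{lower} bound on the
volume. At a common diverging threshold and in fixed dimension, the
first-order tie found by \cite{PS10} is therefore broken in favor of
the adaptive Lasso by every non-diagonal $C$. This conclusion needs
the exact constant. Enclosing $\M$ in its natural ellipsoid loses a
factor that is exponential in $p$.

We also prove a version of the inequality for neighborhoods of $\M$.
It yields a finite-sample confidence region whose volume obeys the
same bound, up to a factor per coordinate that tends to one as the
average tuning parameter grows, uniformly over $p$ and over all
regressor matrices of full column rank. Global minimizers of
non-convex criteria, such as best subset selection, are not covered by
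our comparison of volumes. For these we compare radii instead, again
for every design of full column rank.

\smallskip

The volume inequality can be viewed as a reversed counterpart, for an
indefinite quadratic form, of the theorem of \cite{Vaaler79} on
sections of the cube. Its proof borrows from \cite{Rogers58} the idea
of building simplices from nearest points along chains of faces.
Rogers uses such simplices to bound a convex cell from below, whereas
we use them to cover a non-convex set. The corners of $\M$ are known
in geometry as inverse eigenvectors \citep{Ball01,LLR08,Ambrus26} and
are closely tied to the polarization problem solved by \cite{MOM26}.
As far as we know, that literature does not bound the volume of $\M$,
and we do not need its identities. Our result on radii is related to
the lower bounds of \cite{ZWJ17}, which cover separable penalties on a
specially constructed design, and of \cite{Bellec18}, which cover
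every design but require a convex penalty. Those bounds allow for
sparsity restrictions on the parameter, which we do not impose.

\smallskip

Section~\ref{sec:setting} contains the model and the notation. The
volume of $\M$ is treated in Section~\ref{sec:volume}, and
finite-sample regions in Section~\ref{sec:finite}. Other estimators
are compared to the adaptive Lasso in Section~\ref{sec:compare}.
Section~\ref{sec:summary} concludes, and the proofs are collected in
Appendix~\ref{sec:proofs}.

\section{Setting and Notation} \label{sec:setting}

Let
$$
y = X\beta + \eps,
$$
where $X \in \R^{n \times p}$ is non-random with linearly independent
columns $X_1,\dots,X_p$ and $\beta \in \R^p$ is unrestricted. The
errors are independent and identically distributed with mean zero and
known variance $\sigma^2 \in (0,\infty)$. We write $\betaLS$ for the
least-squares (LS) estimator and assume that its components are almost
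surely non-zero. The adaptive Lasso $\betaAL$ minimizes
$$
\|y - Xb\|^2 + 2\sum_{j=1}^p \lambda_j \frac{|b_j|}{|\betaLSj|},
$$
where $\lambda = (\lambda_1,\dots,\lambda_p)' \in [0,\infty)^p$ is
non-random. Throughout,
$$
\Lambda = \sum_{j=1}^p \lambda_j > 0.
$$
Tuning is called \emph{uniform} if $\lambda = \lambda^*\one$ for a
scalar $\lambda^*$, with $\one = (1,\dots,1)'$.

For a symmetric positive definite matrix $C$, put $\langle u,v
\rangle_C = u'Cv$ and $\|u\|_C^2 = u'Cu$, and define
$$
\M(C,\lambda) = \{m \in \R^p : m_j(Cm)_j \leq \lambda_j,\ j = 1,\dots,p\},
\qquad
\El(C,R) = \{u \in \R^p : \|u\|_C \leq R\}.
$$
Adding up the constraints shows that $\M(C,\lambda) \subseteq
\El(C,\sqrt\Lambda)$. Lemma~1 in \cite{AS18} implies that
\begin{equation} \label{eq:AS}
\betaAL - \betaLS \in \M(X'X,\lambda)
\end{equation}
whenever $\betaAL$ is defined. If $p$ is fixed, $X'X/n \to C$ and
tuning is uniform, the benchmark set in Theorem~9 of that article is
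$\M(C,\one)$.

Fix $\alpha \in (0,1)$. A confidence region \emph{based on} an
estimator $\tilde\beta$ is a set $\Reg(\tilde\beta)$ that depends on
$y$ only through $\tilde\beta$, where $\{(b,\beta) : \beta \in
\Reg(b)\}$ is a Borel set. The regions $\tilde\beta - K$ with
non-random $K$ considered in \cite{AS18} are of this form. A region is
\emph{valid} if $\P_\beta(\beta \in \Reg(\tilde\beta)) \geq 1-\alpha$
for all $\beta \in \R^p$. We measure the cost of an estimator by the
smallest volume that can be guaranteed,
$$
V(\tilde\beta) = \inf_{\Reg \text{ valid}}\ \sup_{b \in \R^p}\ \mu_p(\Reg(b)).
$$

\section{Volume of the benchmark set} \label{sec:volume}

The following theorem is the central result of the paper.

\begin{theorem}[Volume of the benchmark set] \label{thm:volume}
For every $p \geq 1$, every positive definite $C \in \R^{p \times p}$
and every $\lambda \in [0,\infty)^p$ with $\Lambda > 0$,
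$$
\prod_{j=1}^p \left(\frac{4\lambda_j}{C_{jj}}\right)^{1/2}
\;\leq\; \mu_p\big(\M(C,\lambda)\big) \;\leq\;
\frac{(4\Lambda/p)^{p/2}}{\sqrt{\det C}}.
$$
The upper bound is attained if and only if $C$ is diagonal and
$\lambda_1 = \dots = \lambda_p$.
\end{theorem}

For uniform tuning, the inequality between the outer terms is
Hadamard's inequality $\det C \leq \prod_j C_{jj}$, so the volume of
$\M$ lies between its two sides. The lower bound is elementary. It
says that, for regressors of given length, correlation cannot decrease
the volume of $\M$. The upper bound says that correlation always
increases the volume of the LS ellipsoid by a strictly larger factor.

To illustrate, let $p = 2$, $C_{11} = C_{22} = 1$ and $C_{12} = \rho
\neq 0$. A direct computation, given in the appendix, yields
\begin{equation} \label{eq:two}
\mu_2\big(\M(C,\one)\big) = \frac{2}{\rho}\log\frac{1+\rho}{1-\rho}.
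\end{equation}
As $|\rho| \to 1$, this grows only logarithmically, while the upper
bound equals $4(1-\rho^2)^{-1/2}$. On the same scale,
Proposition~\ref{prop:lower} below shows that the Lasso and hard
thresholding asymptotically need an area of at least
$4(1-\rho^2)^{-1}$. For $\rho = -0.7$, the value used in Figure~1 of
\cite{AS18}, these three numbers are $4.96$, $5.60$ and $7.84$.

The idea of the proof is that, although $\M$ is in general not convex,
its complement is a union of $2p$ convex sets, two for each
constraint. We intersect these sets one at a time, in all $2^p p!$
possible orders and choices of sign, and follow the point of the
intersection that is nearest to the origin. By convexity, the squared
lengths of the $p$ steps add up to at most $\Lambda$, which limits the
volume of the simplex that they span. A topological argument then
shows that these simplices cover $\M$.

\begin{remark*}
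\begin{enumerate}
\item The arithmetic mean $\Lambda/p$ cannot be replaced by the
geometric mean of the $\lambda_j$. For the matrix in \eqref{eq:two},
the set $\M(C,(0,1)')$ has positive area.

\item If the components in a proper subset $U$ of $\{1,\dots,p\}$ are
not penalized, the benchmark set of \cite{AS18} carries the additional
constraint $(Cm)_U = 0$ and has lower dimension. Its projection onto
the remaining coordinates $J$ lies in $\M(C_{JJ} -
C_{JU}C_{UU}^{-1}C_{UJ},\lambda_J)$, and the theorem applies to this
set in dimension $|J|$.
\end{enumerate}
\end{remark*}

\section{Confidence regions in finite samples} \label{sec:finite}

By \eqref{eq:AS}, adding an LS confidence ellipsoid to
$\M(X'X,\lambda)$ produces a valid region. For fixed $p$ and a
convergent Gram matrix, this enlargement becomes negligible as the
tuning parameters grow. In general it need not be negligible, since
$\M$ can consist of long and very thin spikes when $X'X$ is
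ill-conditioned. The next theorem shows that the upper bound of
Theorem~\ref{thm:volume} nevertheless survives.

\begin{theorem}[Volume of neighborhoods] \label{thm:nbhd}
Under the assumptions of Theorem~\ref{thm:volume} and for every $R >
0$,
$$
\mu_p\big(\M(C,\lambda) + \El(C,R)\big) \;\leq\;
\frac{(4\Lambda/p)^{p/2}}{\sqrt{\det C}}\,(1+\eta)^{3p/2},
\qquad \text{where } \eta = \left(\frac{2\pi e R^2}{\Lambda}\right)^{1/3}.
$$
\end{theorem}

\begin{corollary}[Finite-sample confidence region] \label{cor:region}
Let $R^2 = p\sigma^2/\alpha$. Then $\betaAL - \big(\M(X'X,\lambda) +
\El(X'X,R)\big)$ is a valid confidence region, and
$$
V(\betaAL) \;\leq\; \frac{(4\Lambda/p)^{p/2}}{\sqrt{\det X'X}}
\left(1 + \Big(\frac{2\pi e\,\sigma^2}{\alpha\,\Lambda/p}\Big)^{1/3}\right)^{3p/2}.
$$
\end{corollary}

The correction per coordinate involves only $\sigma$, $\alpha$ and the
average tuning parameter. It does not depend on the dimension or on
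the eigenvalues of $X'X$. For Gaussian errors, $R^2/\sigma^2$ may be
reduced to the $(1-\alpha)$-quantile of the $\chi^2_p$ distribution.

\section{Comparison with other estimators -- volume and radius}
\label{sec:compare}

Many selection procedures report the empty model unless at least one
of $p$ standardized statistics is significant. We say that an
estimator $\tilde\beta$ has \emph{entry threshold} $\lambda^*$ if
there are non-random, linearly independent unit vectors
$a_1,\dots,a_p$ in the column space of $X$ such that
$$
\max_{1 \leq j \leq p}\,(a_j'y)^2 < \lambda^* \quad\Longrightarrow\quad \tilde\beta = 0.
$$
Nothing is assumed about $\tilde\beta$ for other values of $y$. Let
$\Gamma = (a_i'a_j)_{i,j}$ be the correlation matrix of these
statistics, so that $0 < \det\Gamma \leq 1$. The definition covers the
following procedures.
\begin{itemize}
\item With $a_j = X_j/\|X_j\|$, it covers the Lasso with penalty
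$2\sqrt{\lambda^*}\sum_j\|X_j\||b_j|$, with or without an added ridge
term. It covers forward selection that admits a regressor only if the
residual sum of squares drops by at least $\lambda^*$. It also covers
SCAD \citep{FanLi01} and MCP \citep{Zhang10} with the same univariate
threshold when they are computed by coordinate descent started at
zero. In these cases $\Gamma$ is the uncentered correlation matrix of
the regressors.

\item With $a_j$ proportional to the $j$-th column of $X(X'X)^{-1}$,
it covers hard and soft thresholding of the standardized LS
coefficients. Then $\Gamma$ is the correlation matrix of $\betaLS$.

\item With the Gram--Schmidt basis of $X_1,\dots,X_p$, it covers
general-to-specific testing in a fixed order. Then $\Gamma$ is the
identity matrix.
\end{itemize}
For orthogonal regressors, the uniformly tuned adaptive Lasso itself
has entry threshold $\lambda^*$, because its $j$-th component vanishes
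exactly when $(X_j'y)^2 \leq \lambda^*\|X_j\|^2$.

\begin{proposition}[Lower bound on the volume] \label{prop:lower}
Suppose that $\tilde\beta$ has entry threshold $\lambda^*$ and that $0
\leq q < \sqrt{\lambda^*}$ satisfies $\P(\max_j|a_j'\eps| \leq q) >
\alpha$. Then
$$
V(\tilde\beta) \;\geq\; \frac{2^p(\sqrt{\lambda^*} - q)^p}{\sqrt{\det X'X\,\det\Gamma}}.
$$
\end{proposition}

The argument behind this proposition goes back to \cite{Poetscher09}.
Its leading constant is the same as the one in
Corollary~\ref{cor:region}, which gives the following comparison. In
it, $\alpha$ and the error distribution are fixed, while $p \leq n$,
$X$, $\lambda^*$ and $\tilde\beta$ may depend on $n$.

\begin{theorem}[Comparison of volumes] \label{thm:compare}
Let the adaptive Lasso be tuned uniformly with parameter $\lambda^*$,
and let $\tilde\beta$ be any estimator with entry threshold
$\lambda^*$. Assume either that $p$ is bounded and $\lambda^* \to
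\infty$, or that the errors are Gaussian and $\lambda^*/\log(2p) \to
\infty$. Then the following holds along every sequence of regressor
matrices of full column rank.
\begin{enumerate}
\item \label{item:worst} With $v_0 = (4\lambda^*)^{p/2}(\det
X'X)^{-1/2}$, we have $\limsup_n\,(V(\betaAL)/v_0)^{1/p} \leq 1$. If
the regressors are orthogonal, the limit exists and equals $1$.

\item \label{item:ratio} We have
$$
\left(\frac{V(\betaAL)}{V(\tilde\beta)}\right)^{1/p} \leq\; (1+o(1))\,(\det\Gamma)^{1/(2p)}.
$$

\item \label{item:strict} If $p$ is fixed and $X'X/n$ converges to a
positive definite matrix $C$ that is not diagonal, then
$$
\limsup_{n \to \infty}\frac{V(\betaAL)}{V(\tilde\beta)} \;\leq\;
2^{-p}\sqrt{\det C}\;\mu_p\big(\M(C,\one)\big) \;<\; 1.
$$
\end{enumerate}
\end{theorem}

The gain in Part~\ref{item:ratio} can be exponential in $p$. If, for
instance, $p \to \infty$ and all regressors have the same pairwise
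correlation $\rho \in (0,1)$, the adaptive Lasso improves on the Lasso
by a factor of at least $(1-\rho)^{-1/2} + o(1)$ per coordinate.

\begin{remark*}
Theorem~\ref{thm:compare} compares estimators at a common threshold,
which is also the calibration used in \cite{PS10}. For correlated
regressors, a common threshold does not imply equal probabilities of
false selection, and we make no claim about a comparison under that
alternative calibration.
\end{remark*}

A global minimizer of a non-convex criterion may select a group of
regressors none of which is significant on its own. It then need not
have entry threshold $\lambda^*$. To include such estimators, we turn
from volume to radius. Let $P_j : \R \to [0,\infty]$ be even and
non-decreasing on $[0,\infty)$, with $P_j(0) = 0$. We say that $P_j$
has \emph{univariate threshold at least} $\lambda_j$ if $t = 0$
minimizes $\|y - X_jt\|^2 + P_j(t)$ whenever $(X_j'y)^2 <
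\lambda_j\|X_j\|^2$.

\begin{theorem}[Comparison of radii] \label{thm:radius}
Let each $P_j$ have univariate threshold at least $\lambda_j$, and let
$\tilde\beta$ be any estimator that satisfies
\begin{equation} \label{eq:beats}
\|y - X\tilde\beta\|^2 + \sum_{j=1}^p P_j(\tilde\beta_j) \;\leq\; \|y\|^2.
\end{equation}
For every $R$ with $0 < R < \sqrt{\Lambda/2}$, there is a parameter
value $\beta \in \R^p$ under which
$$
\|X(\tilde\beta - \beta)\|^2 \;\geq\; \big((\Lambda/2)^{1/3} - R^{2/3}\big)^3
\quad \text{ whenever } \quad \|X(\betaLS - \beta)\| \leq R.
$$
In particular, if $\Lambda/p \to \infty$, every valid region $\{\beta :
\|X(\tilde\beta - \beta)\| \leq r\}$ with non-random $r$ has $r^2 \geq
(1/2 - o(1))\Lambda$, whereas $r^2 = (1+o(1))\Lambda$ is sufficient
for the adaptive Lasso.
\end{theorem}

Condition \eqref{eq:beats} only asks that $\tilde\beta$ be no worse
than the empty model in terms of the penalized criterion. It holds for
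global SCAD, MCP, bridge and best subset estimators. Taking $P_j(t) =
\sigma^2\log n$ for $t \neq 0$, it also holds for any estimator chosen
by BIC with known variance from a list of candidates that contains
zero.

\section{Summary and conclusions} \label{sec:summary}

We have determined the largest volume that the benchmark set of the
adaptive Lasso can have relative to the LS ellipsoid, for a given sum
of tuning parameters. It is attained only for orthogonal regressors
and uniform tuning. The bound carries over to valid finite-sample
regions for every design of full column rank, with a correction per
coordinate that vanishes as the average tuning parameter grows.

In fixed dimension and with a positive definite limiting Gram matrix,
consistently tuned estimators still lead to much larger regions than
least squares. Among such estimators, however, adaptive weights have a
benefit that is uniform in the parameter and cannot be seen in the
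orthogonal case: any limiting correlation makes the adaptive Lasso
region smaller in volume than that of every estimator with the same
entry threshold. For global minimizers of non-convex separable
criteria, we have only shown that the radius cannot be improved by
more than an asymptotic factor of $\sqrt2$. Whether the comparison of
volumes extends to these estimators is left open.

\appendix
\section{Appendix -- Proofs} \label{sec:proofs}

We write $e_j$ for the $j$-th unit vector and $\Rquer =
[-\infty,\infty]$. Two classical results are used. The
Poincar\'e--Miranda theorem \citep[see][]{Kulpa97} states that a
continuous map $f : [-1,1]^p \to \R^p$ has a zero if, for every $j$,
$f_j \geq 0$ on the face $t_j = 1$ and $f_j \leq 0$ on the face $t_j =
-1$. The Gaussian Poincar\'e inequality \citep[see][Chapter~3]{BLM13}
states that $\operatorname{Var} g(Z) \leq \E\|\nabla g(Z)\|^2$ for $Z
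\sim N(0,I_p)$ and Lipschitz $g : \R^p \to \R$.

\subsection{Proofs for Section~\ref{sec:volume}}

Fix $C$ and $\lambda$ and write $\M = \M(C,\lambda)$. For $j =
1,\dots,p$ and $\epsilon \in \{-1,1\}$, let
$$
K_j^\epsilon = \{u \in \R^p : \epsilon u_j \geq 0,\ \epsilon(Cu)_j \geq 0,\
u_j(Cu)_j \geq \lambda_j\}.
$$
This is the preimage of the closed convex set $\{(x,z) \in
[0,\infty)^2 : xz \geq \lambda_j\}$ under a linear map. It is
therefore closed and convex.

\begin{lemma}[Covering] \label{lem:cover}
Let $F : [-1,1]^p \to \R^p$ be continuous, and suppose that $F(t) \in
K_j^\epsilon$ whenever $t_j = \epsilon \in \{-1,1\}$. Then $\M
\subseteq F([-1,1]^p)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $m \in \M$. Put $(g_j,h_j) = (|(Cm)_j|,|m_j|)$, unless both
entries vanish, in which case put $(g_j,h_j) = (1,1)$. Define the
linear functionals
$$
\ell_j(u) = g_j u_j + h_j (Cu)_j.
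$$
By the inequality of arithmetic and geometric means,
$$
\epsilon\,\ell_j(u) \geq 2\sqrt{g_jh_j\lambda_j} \quad\text{ for all } u \in K_j^\epsilon.
$$
If $m_j(Cm)_j \leq 0$, then $\ell_j(m) = 0$. Otherwise, $g_jh_j =
m_j(Cm)_j \leq \lambda_j$ and $|\ell_j(m)| = 2g_jh_j$. In both cases,
$|\ell_j(m)| \leq 2\sqrt{g_jh_j\lambda_j}$.

The functions $f_j(t) = \ell_j(F(t) - m)$ hence satisfy the sign
conditions of the Poincar\'e--Miranda theorem and have a common zero
$t$. For $d = F(t) - m$, we obtain $g_jd_j + h_j(Cd)_j = 0$ for all
$j$. As $g_j$ and $h_j$ are non-negative and not both zero, this
forces $d_j(Cd)_j \leq 0$. Summing over $j$ gives $d'Cd \leq 0$, so
that $d = 0$ and $m = F(t)$.
\end{proof}

For a sign vector $s \in \{-1,0,1\}^p$, define $K_s = \bigcap_{j : s_j
\neq 0} K_j^{s_j}$, with $K_0 = \R^p$. We write $s \preceq \bar s$ if
$\bar s_j = s_j$ for all $j$ with $s_j \neq 0$. In that case, $K_{\bar
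s} \subseteq K_s$.

\begin{lemma}[Nearest points] \label{lem:nearest}
Each $K_s$ has a unique element $v_s$ of smallest norm
$\|\cdot\|_C$. These points satisfy $v_0 = 0$, $\|v_s\|_C^2 \leq
\Lambda$ and
\begin{equation} \label{eq:pyth}
\|v_{\bar s} - v_s\|_C^2 \;\leq\; \|v_{\bar s}\|_C^2 - \|v_s\|_C^2
\quad\text{ whenever } s \preceq \bar s.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:nearest}]
First let $s \in \{-1,1\}^p$ and $\delta > 0$. On the open orthant with
signs $s$, the function
$$
u \mapsto \sum_{j=1}^p (\lambda_j + \delta)\log(s_ju_j) - \tfrac12\|u\|_C^2
$$
tends to $-\infty$ at the boundary and at infinity. It thus has a
maximizer $u$, and the first-order conditions read $u_j(Cu)_j =
\lambda_j + \delta$. Consequently, $u \in K_s$ and $\|u\|_C^2 = \Lambda
+ p\delta$.

Every sign vector lies below one without zeros, and $\delta > 0$ was
arbitrary. Hence every $K_s$ is non-empty and has squared distance at
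most $\Lambda$ from the origin. Being closed and convex, it has a
unique nearest point $v_s$, and $\langle v_s, u - v_s\rangle_C \geq 0$
for all $u \in K_s$. Choosing $u = v_{\bar s}$ gives \eqref{eq:pyth}.
\end{proof}

We interpolate these $3^p$ points by a signed version of the extension
of \cite{Lovasz83}. For $t \in \Rquer^p$ and $r \in (0,1)$, let
$s(t,r)$ be the sign vector whose $j$-th entry is $\sgn(t_j)$ if
$|t_j| > r$ and zero otherwise, and define
$$
\Psi(t) = \int_0^1 v_{s(t,r)}\,dr.
$$
Let $[t]$ denote the vector obtained by truncating each component of
$t$ to $[-1,1]$. Note that $\Psi(t) = \Psi([t])$.

\begin{lemma}[Properties of $\Psi$] \label{lem:Psi}
The map $\Psi$ is bounded and continuous on $\Rquer^p$ and Lipschitz
on $\R^p$. It satisfies $\Psi(t) \in K_j^\epsilon$ whenever $\epsilon
t_j \geq 1$, and
\begin{equation} \label{eq:HS}
\sum_{j=1}^p \|\partial_j\Psi(t)\|_C^2 \leq \Lambda
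\quad\text{ for almost all } t \in \R^p.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:Psi}]
The set of all $r$ with $s(t,r) \neq s(\bar t,r)$ has measure at most
$\|[t] - [\bar t\,]\|_1$. Therefore $\|\Psi(t) - \Psi(\bar t\,)\|_C
\leq 2\sqrt\Lambda\,\|[t] - [\bar t\,]\|_1$, which proves the first
assertion. If $\epsilon t_j \geq 1$, then $v_{s(t,r)} \in
K_j^\epsilon$ for all $r \in (0,1)$, and $\Psi(t) \in K_j^\epsilon$
follows by convexity.

Now fix $s \in \{-1,1\}^p$ and an ordering $j_1,\dots,j_p$ of the
indices. Let $s^k$ agree with $s$ on $\{j_1,\dots,j_k\}$ and vanish
elsewhere, and put $\Delta_k = v_{s^k} - v_{s^{k-1}}$. On the cone
$s_{j_1}t_{j_1} \geq \dots \geq s_{j_p}t_{j_p} \geq 0$, the point
$v_{s(t,r)}$ is the sum of those $\Delta_k$ for which $|t_{j_k}| > r$.
Hence, on this cone,
\begin{equation} \label{eq:linear}
\Psi(t) = \sum_{k=1}^p \min(|t_{j_k}|,1)\,\Delta_k.
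\end{equation}
Summing \eqref{eq:pyth} along the chain $0 = s^0 \preceq \dots \preceq
s^p = s$ yields
\begin{equation} \label{eq:steps}
\sum_{k=1}^p \|\Delta_k\|_C^2 \;\leq\; \|v_s\|_C^2 \;\leq\; \Lambda.
\end{equation}
By \eqref{eq:linear}, the derivative $\partial_{j_k}\Psi$ equals
$\pm\Delta_k$ or $0$ almost everywhere on the cone. Since the finitely
many cones cover $\R^p$, we obtain \eqref{eq:HS}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
\emph{Upper bound.} By Lemmas~\ref{lem:cover} and \ref{lem:Psi}, we
have $\M \subseteq \Psi([-1,1]^p)$. The cones from the preceding proof
divide the cube into $2^pp!$ simplices of volume $1/p!$ each. By
\eqref{eq:linear}, $\Psi$ is linear on each of them, and the image has
volume $|\det(\Delta_1,\dots,\Delta_p)|/p!$. We apply Hadamard's
inequality to the vectors $C^{1/2}\Delta_k$, and then the inequality
of arithmetic and geometric means together with \eqref{eq:steps}. This
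gives
\begin{equation} \label{eq:det}
\sqrt{\det C}\;|\det(\Delta_1,\dots,\Delta_p)| \;\leq\;
\prod_{k=1}^p\|\Delta_k\|_C \;\leq\; (\Lambda/p)^{p/2}.
\end{equation}
The upper bound follows by summing over the simplices.

\smallskip

\emph{Equality.} If $C$ is diagonal and tuning is uniform, $\M$ is a
box of the stated volume. Conversely, suppose that the upper bound is
attained. Then equality holds throughout \eqref{eq:det} for every
simplex, so that $\|\Delta_1\|_C^2 = \Lambda/p$ for every simplex. In
particular, $\|v_{e_j}\|_C^2 = \Lambda/p$ for all $j$.

The point $u = (\lambda_j/C_{jj})^{1/2}e_j$ belongs to $K_j^1$ and has
$\|u\|_C^2 = \lambda_j$. Thus $\Lambda/p \leq \lambda_j$ for all $j$,
which forces $\lambda_j = \Lambda/p > 0$ and $u = v_{e_j}$. Near $u$,
the set $K_j^1$ is described by the single constraint $w_j(Cw)_j \geq
\lambda_j$, whose gradient at $u$ is $(Cu)_je_j + Cu \neq 0$. There is
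hence a Lagrange multiplier $\gamma$ with
$$
2Cu = \gamma\big((Cu)_je_j + Cu\big).
$$
The $j$-th component shows that $\gamma = 1$, so $Cu$ is a multiple of
$e_j$. As this holds for each $j$, the matrix $C$ is diagonal.

\smallskip

\emph{Lower bound.} Let $D$ be the diagonal part of $C$. Since
$4C_{jj}m_j(Cm)_j \leq ((C+D)m)_j^2$, the set $\M$ contains the
parallelotope $\{m : |((C+D)m)_j| \leq 2\sqrt{\lambda_jC_{jj}} \text{
for all } j\}$. Its volume is $\det(C+D)^{-1}\prod_j
4\sqrt{\lambda_jC_{jj}}$, and $\det(C+D) \leq \prod_j 2C_{jj}$ by
Hadamard's inequality.
\end{proof}

\begin{proof}[Proof of \eqref{eq:two}]
The set is invariant under $m \mapsto -m$ and under exchanging the two
coordinates. A quarter of its area thus lies in the sector of points
$m = (x,x\theta)'$ with $x \geq 0$ and $|\theta| \leq 1$. There, the
first constraint reads $x^2(1+\rho\theta) \leq 1$ and implies the
second one, $x^2(\theta^2 + \rho\theta) \leq 1$. The area element is
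$x\,dx\,d\theta$, so the total area equals
$2\int_{-1}^1(1+\rho\theta)^{-1}d\theta$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:finite}}

\begin{proof}[Proof of Theorem~\ref{thm:nbhd}]
We construct a probability density that is bounded from below on $\M +
\El(C,R)$, using a change of measure of the kind familiar from
rate-distortion theory. Let $\tau = \eta/\sqrt{2\pi e}$ and $Z \sim
N(0,I_p)$.

\smallskip

\emph{Step 1: smoothing.} For $t \in \Rquer^p$, put $\bar\Psi(t) =
\E\,\Psi(t + \tau Z)$. By Lemma~\ref{lem:Psi} and dominated
convergence, $\bar\Psi$ is continuous on $\Rquer^p$. If $t_j =
\epsilon\cdot\infty$, then $\bar\Psi(t) \in K_j^\epsilon$, because this
set is closed and convex. Identifying $\Rquer$ with $[-1,1]$ by an
increasing homeomorphism, we obtain from Lemma~\ref{lem:cover} that
\begin{equation} \label{eq:smoothcover}
\M \subseteq \bar\Psi(\Rquer^p).
\end{equation}
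The Gaussian Poincar\'e inequality, applied to each component of
$C^{1/2}\Psi(t + \tau Z)$, together with \eqref{eq:HS} gives
\begin{equation} \label{eq:var}
\E\|\Psi(t + \tau Z) - \bar\Psi(t)\|_C^2 \leq \tau^2\Lambda
\end{equation}
for $t \in \R^p$. By continuity, \eqref{eq:var} holds on all of
$\Rquer^p$.

\smallskip

\emph{Step 2: relative entropy.} Let $\nu$ be the probability measure
on $[-1,1]$ obtained by adding atoms of mass $\eta$ at $-1$ and at $1$
to Lebesgue measure and dividing by $2+2\eta$. For $x \in \Rquer$, let
$Q_x$ be the law of $[x + \tau Z_1]$. We claim that the
Kullback--Leibler divergence satisfies
\begin{equation} \label{eq:KL}
\KL(Q_x\,\|\,\nu) \leq \log\frac{2+2\eta}{\eta}.
\end{equation}
For $x = \pm\infty$, this holds with equality. For finite $x$, let
$\varphi$ be the density of $N(x,\tau^2)$, so that
$\int_\R\varphi\log\varphi = -\log\eta$. Let $w_+$ and $w_-$ be the
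masses that it assigns to $I_+ = [1,\infty)$ and $I_- = (-\infty,-1]$.
Then
$$
\KL(Q_x\,\|\,\nu) = \log(2+2\eta) + \int_{-1}^1\varphi\log\varphi
+ w_+\log\frac{w_+}{\eta} + w_-\log\frac{w_-}{\eta}.
$$
Conditioning a normal variable on a half-line does not increase its
variance. Indeed, $\operatorname{Var}(Z_1 \mid Z_1 \geq a) = 1 -
c(c-a)$ with $c = \E(Z_1 \mid Z_1 \geq a) > \max(a,0)$. As the normal
law maximizes differential entropy for given variance, the density
$\varphi/w_\pm$ on $I_\pm$ has entropy at most $\log(\tau\sqrt{2\pi
e}) = \log\eta$. This is equivalent to
$$
w_\pm\log\frac{w_\pm}{\eta} \leq \int_{I_\pm}\varphi\log\varphi,
$$
and \eqref{eq:KL} follows.

\smallskip

\emph{Step 3: the density.} Put $\kappa^2 = (R^2 + \tau^2\Lambda)/p$
and
$$
f(w) = \frac{\sqrt{\det C}}{(2\pi\kappa^2)^{p/2}}
\int\exp\Big(-\frac{\|w - \Psi(u)\|_C^2}{2\kappa^2}\Big)\,\nu^{\otimes p}(du).
$$
This is a mixture of normal densities, so it integrates to one. Let $w
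\in \M + \El(C,R)$. By \eqref{eq:smoothcover}, there is a $t \in
\Rquer^p$ with $\|w - \bar\Psi(t)\|_C \leq R$. Let $Q = Q_{t_1} \otimes
\dots \otimes Q_{t_p}$. Under $Q$, the vector $\Psi(u)$ has mean
$\bar\Psi(t)$, so \eqref{eq:var} gives
$$
\int\|w - \Psi(u)\|_C^2\,Q(du) \leq R^2 + \tau^2\Lambda = p\kappa^2.
$$
By Jensen's inequality, $\log\int e^g\,d\nu^{\otimes p} \geq \int g\,dQ
- \KL(Q\,\|\,\nu^{\otimes p})$ for bounded measurable $g$. Using
\eqref{eq:KL} for each of the $p$ factors, we conclude that
$$
f(w) \geq \frac{\sqrt{\det C}}{(2\pi e\kappa^2)^{p/2}}
\Big(\frac{\eta}{2+2\eta}\Big)^p.
$$
The volume of $\M + \El(C,R)$ is at most the reciprocal of the
right-hand side. Finally, $2\pi eR^2 = \eta^3\Lambda$ and $2\pi
e\tau^2 = \eta^2$ give $2\pi e\kappa^2 = \eta^2(1+\eta)\Lambda/p$, so
this reciprocal equals the asserted bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:region}]
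Since $\E\|X(\betaLS - \beta)\|^2 = p\sigma^2$, Markov's inequality
shows that $\betaLS - \beta \in \El(X'X,R)$ with probability at least
$1-\alpha$. On this event, \eqref{eq:AS} gives $\betaAL - \beta \in
\M(X'X,\lambda) + \El(X'X,R)$. The bound on the volume is
Theorem~\ref{thm:nbhd} with $C = X'X$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:compare}}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\Reg$ be valid, and let $\beta$ satisfy $\max_j|a_j'X\beta| <
\sqrt{\lambda^*} - q$. Then $\P_\beta(\tilde\beta = 0) > \alpha$, so
validity requires $\beta \in \Reg(0)$. With $A = (a_1,\dots,a_p)$, the
set of these $\beta$ has volume $2^p(\sqrt{\lambda^*} - q)^p/|\det
A'X|$. Since $A$ and $X$ have the same column space, $(\det A'X)^2 =
\det\Gamma\,\det X'X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Take $q^2 = 2p\sigma^2/(1-\alpha)$ if $p$ is bounded, and $q^2 =
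2\sigma^2\log(4p/(1-\alpha))$ in the Gaussian case. A union bound gives
$\P(\max_j|a_j'\eps| > q) \leq (1-\alpha)/2$, and $q^2/\lambda^* \to 0$
by assumption. Proposition~\ref{prop:lower} and
Corollary~\ref{cor:region} therefore yield
\begin{equation} \label{eq:both}
\Big(\frac{V(\tilde\beta)}{v_0}\Big)^{1/p} \geq \frac{1 - o(1)}{(\det\Gamma)^{1/(2p)}}
\qquad\text{and}\qquad
\Big(\frac{V(\betaAL)}{v_0}\Big)^{1/p} \leq 1 + o(1).
\end{equation}
This proves \ref{item:ratio} and the first claim in \ref{item:worst}.
For orthogonal regressors, the first inequality in \eqref{eq:both}
also applies to $\betaAL$ with $\Gamma = I_p$, which proves the second
claim.

For \ref{item:strict}, let $C_n = X'X/n$ and $R^2 = p\sigma^2/\alpha$.
After multiplication by $(n/\lambda^*)^{1/2}$, the set from
Corollary~\ref{cor:region} becomes
$$
B_n = \M(C_n,\one) + \El(C_n,R/\sqrt{\lambda^*}).
$$
The first summand is bounded uniformly in $n$, the second one shrinks
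to the origin, and $C_n \to C$. Hence, for every $\delta > 0$, we
eventually have $B_n \subseteq \M(C,(1+\delta)\one) =
\sqrt{1+\delta}\,\M(C,\one)$. It follows that
$$
\limsup_{n \to \infty}\frac{V(\betaAL)}{v_0} \leq 2^{-p}\sqrt{\det C}\;\mu_p\big(\M(C,\one)\big),
$$
and the right-hand side is less than one by Theorem~\ref{thm:volume}.
Since $p$ is fixed and $\det\Gamma \leq 1$, \eqref{eq:both} also gives
$\liminf_n V(\tilde\beta)/v_0 \geq 1$.
\end{proof}

For the remaining proofs, let $C = X'X$. The next lemma provides a
long vector that is poorly approximated in every submodel. It is
obtained by maximizing a product of coordinates, as in \cite{Ball01}
and \cite{LLR08}. The averaging step is adapted from the
restricted-range inequalities for weighted polynomials of \cite{MS85}.

\begin{lemma} \label{lem:hard}
There is a $z \in \R^p$ with $\|z\|_C^2 = \Lambda/2$ such that
$$
2\langle z,b\rangle_C - \|b\|_C^2 \leq \sum_{j : b_j \neq 0}\lambda_j
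\quad\text{ for all } b \in \R^p.
$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Let $m$ be a global maximizer of $\sum_{j : \lambda_j >
0}\lambda_j\log|u_j| - \|u\|_C^2/2$ over $u \in \R^p$. Differentiating
along the ray through $m$ gives $\|m\|_C^2 = \Lambda$. Fix $b$ and let
$S = \{j : b_j \neq 0,\ \lambda_j > 0\}$. Comparing $m$ with $m - tb$,
we find that
\begin{equation} \label{eq:max}
\sum_{j \in S}\lambda_j\log\Big|1 - t\frac{b_j}{m_j}\Big| \leq
\frac{t^2}{2}\|b\|_C^2 - t\langle m,b\rangle_C
\quad\text{ for all } t \in \R.
\end{equation}
Let $0 < \delta < 1$ and $a = \sqrt{1-\delta^2}$, let $\theta$ be
uniformly distributed on $[0,\pi]$, and put $T = \delta^2/(1 +
a\cos\theta)$. We use the standard integrals $\E(1+a\cos\theta)^{-1} =
\delta^{-1}$, $\E(1+a\cos\theta)^{-2} = \delta^{-3}$ and
$$
\E\log|x + a\cos\theta| =
\begin{cases}
\log(a/2) & |x| \leq a \\
\log\big((|x| + \sqrt{x^2 - a^2})/2\big) & |x| > a.
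\end{cases}
$$
They give $\E T = \E T^2 = \delta$ and, for every real $c$,
$$
\E\log|1 - Tc| = \E\log|1 - \delta^2c + a\cos\theta| - \log\frac{1+\delta}{2}
\geq \log\frac{a}{1+\delta} = -\frac12\log\frac{1+\delta}{1-\delta}.
$$
Insert $t = T$ in \eqref{eq:max}, take expectations, divide by
$\delta$ and let $\delta \to 0$. The result is
$$
\langle m,b\rangle_C - \tfrac12\|b\|_C^2 \leq \sum_{j \in S}\lambda_j.
$$
Replacing $b$ by $\sqrt2\,b$ proves the claim for $z = m/\sqrt2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
Let $z$ be as in Lemma~\ref{lem:hard}. We first show that
\begin{equation} \label{eq:null}
2\langle z,b\rangle_C - \|b\|_C^2 \leq \sum_{j=1}^p P_j(b_j)
\quad\text{ for all } b \in \R^p,
\end{equation}
following the argument for the exact relaxation of the $\ell_0$
penalty in \cite{SBA15}. The threshold condition implies $P_j(t) \geq
2\sqrt{\lambda_j}\|X_j\||t| - \|X_j\|^2t^2$. Together with
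monotonicity, this gives
$$
P_j(t) \geq H_j(t) := \lambda_j - \max\big(\sqrt{\lambda_j} - \|X_j\||t|,\,0\big)^2.
$$
Let $G(b) = \|b\|_C^2 - 2\langle z,b\rangle_C + \sum_jH_j(b_j)$ and
$d_j = \sqrt{\lambda_j}/\|X_j\|$. Since $C_{jj} = \|X_j\|^2$, the
function $G$ is affine in $b_j$ on $[0,d_j]$ and on $[-d_j,0]$. Without
increasing $G$, we can therefore move the components with $0 < |b_j| <
d_j$ to endpoints of these intervals, one after another. At the
resulting point, $H_j(b_j) = \lambda_j$ whenever $b_j \neq 0$, so $G$
is non-negative there by Lemma~\ref{lem:hard}. This proves
\eqref{eq:null}.

Now let $\delta = (R/\|z\|_C)^{2/3} \in (0,1)$, take $\beta =
(1-\delta)z$, and suppose that $\xi = \betaLS - \beta$ satisfies
$\|\xi\|_C \leq R$. Condition \eqref{eq:beats} reads
$$
\|\tilde\beta\|_C^2 - 2\langle\beta + \xi,\tilde\beta\rangle_C +
\sum_{j=1}^p P_j(\tilde\beta_j) \leq 0.
$$
Combined with \eqref{eq:null}, it yields $\langle\delta z -
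\xi,\tilde\beta\rangle_C \leq 0$. Since $\|\xi\|_C \leq
\sqrt\delta\,\|\delta z\|_C$, the vector $\delta z - \xi$ is non-zero
and makes an angle of at most $\arcsin\sqrt\delta$ with $z$. Its
normalization $u = (\delta z - \xi)/\|\delta z - \xi\|_C$ thus
satisfies $\langle z,u\rangle_C \geq \sqrt{1-\delta}\,\|z\|_C$, and
$$
\|\beta - \tilde\beta\|_C \geq \langle\beta - \tilde\beta,u\rangle_C
\geq \langle\beta,u\rangle_C \geq (1-\delta)^{3/2}\|z\|_C
= \big((\Lambda/2)^{1/3} - R^{2/3}\big)^{3/2}.
$$
This is the first assertion.

For the second one, choose $R^2 = 2p\sigma^2/(1-\alpha)$, which is
$o(\Lambda)$. The event $\|\xi\|_C \leq R$ then has probability greater
than $\alpha$, so a valid radius $r$ cannot be smaller than the bound
in the last display. For the adaptive Lasso,
Corollary~\ref{cor:region} and the inclusion $\M(C,\lambda) \subseteq
\El(C,\sqrt\Lambda)$ show that $r = \sqrt\Lambda +
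\sigma\sqrt{p/\alpha}$ is valid.
\end{proof}

\end{document}
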